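\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Rm}{R_{\min}}
\newcommand{\RLD}{R_{L/D}}
\newcommand{\Fo}{F_{\mathrm{opt}}}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\begin{center}
{\bf How Far Ahead a Maximum Range Speed Rule Must Look:\\
Sharp Bounds for a Jet of Constant Weight in Uniform Air}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

{\bf Abstract}: Schaback's range-optimal speed for a prescribed flight plan needs no knowledge of the path ahead, because quasi-steady flight lets the speed change for free. This paper determines how much of that locality survives inertia. The aircraft is a jet with a parabolic drag polar, constant weight and specific fuel consumption, a minimal permitted speed, and nonnegative thrust without upper limit. We first give a formula for the least fuel along an arbitrary flight plan. We then assume uniform air, small-angle lift, and a range of slopes that includes sufficiently steep descents. For speed rules that see a distance $\lambda$ ahead, randomized or not, we calculate the best worst-case ratio to the least fuel. If the minimal speed is below the minimum-drag speed $V_{L/D}$, the ratio is infinite for every finite $\lambda$. If it equals $V_{L/D}$, no finite preview gives a better ratio than coasting down to $V_{L/D}$ and holding it. If it is larger, the ratio is an explicitly determined function of $\lambda$ that reaches 1 at a finite distance. In the first two cases, the unavoidable excess fuel per distance has the exact order $\lambda^{-2}$. For plans without descents and a minimal speed below the best-range speed of level flight, we find the exact preview needed to keep the excess fuel bounded.

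\section{Introduction}\label{SecIntro}

The choice of a fuel-saving speed along a given path is a classical problem of flight mechanics \cite{hull}. With inertia it becomes a singular control problem, which has been treated by Green's theorem \cite{miele}, for cruise at constant altitude \cite{franco}, and for descents along a prescribed altitude profile \cite{wu15,wu18}. The last two papers, by Wu and Sadovsky, are closest to our setting. Their optimal speed profiles follow a minimum-cost speed and are joined to the end points by arcs of extreme thrust. For trains, the optimal departures from the cruising speed on steep track are known \cite{khmelnitsky,howlett}. In these works the whole path is given in advance. The effect of a limited view ahead has been studied for trucks \cite{hellstroem}, as the theory of forecast horizons in operations research \cite{chand}, and for predictive control of linear systems with strongly convex costs, where the loss decays exponentially with the length of the preview \cite{lin}.

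Within quasi-steady flight, Schaback \cite[Section 3]{schaback} obtained a much simpler answer. As long as no restriction interferes, the best speed on {\em any} flight plan is an explicit function $V_\gamma$ of the present flight path angle $\gamma$, weight, and air density, and he proposes to show it on a cockpit display. We ask how far such a display can be improved once accelerations have to be paid for. It may use the entire past, a stretch of length $\lambda$ of the future, and unlimited computation. The question arises whenever later slopes are not yet known, as when they depend on clearances by Air Traffic Control (ATC).

Section \ref{SecModel} restores inertia, keeping weight and specific fuel consumption constant and allowing every nonnegative thrust. Section \ref{SecFuel} shows that the resulting problem splits exactly into one-dimensional minimizations, one for each {\em coasting curve}. This gives the global optimum for every flight plan and atmosphere, including plans on which $V_\gamma$ cannot be followed.

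The remaining sections use uniform air and small-angle lift. Section \ref{SecPreview} bounds the fuel of a simple rule with preview $\lambda$. Section \ref{SecLower} constructs flight plans on which no rule does better, provided that sufficiently steep descents may occur. The outcome is the main result, Theorem \ref{ThRatio}, which gives the best possible worst-case ratio for every $\lambda$. Its form changes when the minimal permitted speed passes the minimum-drag speed $V_{L/D}$. At that threshold, the best ratio is precisely the factor by which $V_\gamma$ beats $V_{L/D}$ in a steady climb at the steepest slope. It is attained by a rule that ignores $V_\gamma$, while a rule that never flies slower than $V_\gamma$ has no finite ratio at all.

The plans that force these ratios are close to glides and need little fuel. Section \ref{SecExcess} therefore measures the loss in absolute terms. If the minimal speed is at most $V_{L/D}$, the loss per distance decays like $\lambda^{-2}$ and no faster. Section \ref{SecATC} excludes descents altogether and calculates how much notice of a change of slope is needed.

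Several tools are borrowed. Splitting a problem into layers is familiar from inventory theory \cite{muharremoglu} and from online algorithms with look-ahead \cite{lu}, and our fuel formula is a relative of Miele's method \cite{miele}. Lemma \ref{LemOrder} verifies an ordering of the kind introduced by Quah and Strulovici \cite{quah}. Lower bounds by random inputs are standard \cite{borodin}, and Section \ref{SecExcess} uses the test function method for blow-up \cite{mitidieri}. To our knowledge, the splitting along coasting curves and the sharp bounds derived from it are new.

Numerical values refer to the drag polar $C_{D_0}=0.024$, $K=0.073$ of the business jet in \cite{hull,schaback}. They serve as illustrations only.

\section{Flight with Inertia}\label{SecModel}

A {\em flight plan} is a prescribed path in a vertical plane. With true airspeed $V$, flight path angle $\gamma$, weight $W$, thrust $T$, drag $D$, and lift $L$, the point-mass equations are
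$$
\frac Wg\dot V=T-D-W\sin\gamma,\qquad \frac Wg V\dot\gamma=L-W\cos\gamma .
$$
Quasi-steady flight replaces both left-hand sides by zero. We use the drag polar $C_D=C_{D_0}+KC_L^2$ and the fuel flow $CT$. Throughout, $C$ and $W$ are constant, so that we deal with stretches of flight that burn a small part of the weight. There is no wind and there are no speed brakes. Thrust is only subject to $T\ge0$, except in a remark at the end of Section \ref{SecLower}.

Let $S$ be the wing area, $\rho_0$ a reference density, and $\sigma=\rho/\rho_0$. We work with the {\em pressure ratio} of \cite{schaback} at the reference density and with a unit of length,
$$
R=\frac{\rho_0V^2S}{2W},\qquad \ell=\frac{W}{g\rho_0S},\qquad\text{so that}\quad V^2=2g\ell R .
$$
For example, $\ell=300$\,m at a wing loading of 270\,kg/m$^2$ and a density of 0.9\,kg/m$^3$. The variable $x\in[0,X]$ is the distance {\em along the path} in units of $\ell$. Then $\dot V/g=R'(x)$ and $L/W=\cos\gamma+2R\gamma'(x)$, and we get
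\begin{equation}\label{eqDyn}
R'=\frac TW-t(R,x),\qquad t(R,x)=A_1(x)R+\frac{A_2(x)}R+A_3(x)
\end{equation}
with
$$
A_1=C_{D_0}\sigma+\frac{4K\gamma'^2}\sigma,\qquad
A_2=\frac{K\cos^2\gamma}\sigma,\qquad
A_3=\sin\gamma+\frac{4K\gamma'\cos\gamma}\sigma .
$$
In units of $CW\sqrt{\ell/(2g)}$, the fuel is
\begin{equation}\label{eqFuel0}
F=\int_0^X\frac{T/W}{\sqrt R}\,dx .
\end{equation}
The speed has to respect a {\em floor} $R(x)\ge\Rm(x)$, given by a positive continuous function, and it starts at a given value $R(0)=z_0\ge\Rm(0)$. The final speed is free. The next section only uses that the $A_i$ are bounded and measurable with $A_1,A_2\ge0$.

A {\em speed rule with preview $\lambda$} assigns a flight to each plan, in such a way that two plans of equal length that agree up to $x+\lambda$ get flights that agree up to $x$. A {\em randomized} rule is a random choice among such rules, made independently of the plan.

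\section{Fuel Minimization}\label{SecFuel}

The {\em coasting curve} with label $z$ is the solution of
$$
r_x(z,x)=-t(r(z,x),x),\qquad r(z,0)=z,
$$
where subscripts denote partial derivatives. To have it defined on all of $[0,X]$, we alter $t$ for $R<\frac12\min\Rm$ so that it becomes smooth in $R$ with bounded derivatives. This does not affect any flight. Now $r(\cdot,x)$ is an increasing bijection of the real line, with
\begin{equation}\label{eqrz}
r_z(z,x)=\exp\Bigl(-\int_0^x t_R(r(z,\bar x),\bar x)\,d\bar x\Bigr).
\end{equation}

Write $R(x)=r(\zeta(x),x)$. Then (\ref{eqDyn}) becomes $T/W=r_z\zeta'$. So the condition $T\geq0$ says that $\zeta$ is nondecreasing, and each coasting curve is crossed at most once, at the point
$$
\xi(z)=\inf\{x:\zeta(x)>z\}.
$$
The substitution $z=\zeta(x)$ turns (\ref{eqFuel0}) into
\begin{equation}\label{eqFuel}
F=\int_{z_0}^{\zeta(X)}P(z,\xi(z))\,dz,\qquad P:=\frac{r_z}{\sqrt r}.
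\end{equation}
We call $P(z,x)$ the {\em price} for crossing curve $z$ at $x$. From now on, a {\em flight} is any nondecreasing left-continuous $\zeta$ with $\zeta(0)=z_0$ that respects the floor, and (\ref{eqFuel}) is its fuel. This admits upward jumps from $R$ to $\tilde R$ at the cost $2\sqrt{\tilde R}-2\sqrt{R}$, which is the limiting cost of a short burst of thrust.

By (\ref{eqrz}), the price varies along a curve according to
\begin{equation}\label{eqPrice}
(\ln P)_x=-t_R+\frac t{2r}=-\frac{N(r,x)}{2r},\qquad
N:=2Rt_R-t=A_1R-\frac{3A_2}R-A_3 .
\end{equation}
On a straight path with $\sigma=1$, the positive root of $N$ is exactly the value $R_\gamma$ that defines $V_\gamma$ in \cite[(12)]{schaback}. The price thus falls while a curve is faster than $V_\gamma$ and rises while it is slower.

A curve $z\ge z_0$ is {\em needed} if it drops below the floor somewhere in $[0,X]$. Its {\em deadline} is
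$$
y(z)=\inf\{x: r(z,x)<\Rm(x)\}<X .
$$
The needed labels form a bounded interval $Z$ starting at $z_0$, possibly empty, and $y$ is nondecreasing on $Z$. Every flight crosses every needed curve, and $\xi(z)\le y(z)$. Hence
\begin{equation}\label{eqLow}
F\ge\int_Z\ \min_{0\le x\le y(z)}P(z,x)\,dz .
\end{equation}
Conversely, let $\xi$ be any {\em nondecreasing} function on $Z$ with $0\le\xi\le y$, and put
\begin{equation}\label{eqZeta}
\zeta(x)=\sup\bigl(\{z_0\}\cup\{z\in Z:\xi(z)<x\}\bigr).
\end{equation}
A curve $z>\zeta(x)$ is either not needed or has $y(z)\ge x$, so $r(z,x)\ge\Rm(x)$. Letting $z$ decrease to $\zeta(x)$ shows that $\zeta$ is a flight. Its crossing points are the right-hand limits of $\xi$, and so its fuel is $\int_ZP(z,\xi(z))\,dz$.

It remains to see that the cheapest crossing points of different curves come in the right order.

\begin{lemma}\label{LemOrder}
Let $z<\tilde z$ be needed and $x_1<x_2\le y(z)$. If $P(z,\cdot)\ge P(z,x_2)$ on $[x_1,x_2]$, then $P(\tilde z,\cdot)\ge P(\tilde z,x_2)$ on $[x_1,x_2]$.
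\end{lemma}

\begin{proof}
Along curve $z$, consider
$$
Q=\frac{r_z^2}{P(z,x_2)^2}-r=r\Bigl(\frac{P^2}{P(z,x_2)^2}-1\Bigr).
$$
It is nonnegative on $[x_1,x_2]$, vanishes at $x_2$, and satisfies $Q'=-2t_R(Q+r)+t=-2t_RQ-N$. Mark the same quantities along curve $\tilde z$ by a tilde. Both $t_R=A_1-A_2/R^2$ and $N$ are nondecreasing in $R$. Therefore
$$
(\tilde Q-Q)'+2\tilde t_R(\tilde Q-Q)=-2(\tilde t_R-t_R)Q-(\tilde N-N)\le0 .
$$
So $(\tilde Q-Q)\exp(2\int\tilde t_R)$ is nonincreasing and vanishes at $x_2$. This gives $\tilde Q\ge Q\ge0$ on $[x_1,x_2]$.
\end{proof}

For $0\le\lambda\le\infty$, let $\xi_\lambda(z)$ be the last minimizer of $P(z,\cdot)$ on the window
$$
I_\lambda(z)=[\max(0,y(z)-\lambda),\,y(z)].
$$
Suppose that $z<\tilde z$ and $x_1=\xi_\lambda(\tilde z)<x_2=\xi_\lambda(z)$. Both ends of the window are nondecreasing in $z$, so $[x_1,x_2]$ lies in both windows. By Lemma \ref{LemOrder}, $x_2$ is a later minimizer for $\tilde z$, which is a contradiction. Thus $\xi_\lambda$ is nondecreasing and defines a flight by (\ref{eqZeta}). We call this the {\em window rule}. It has preview $\lambda$, because $\xi_\lambda(z)<x$ implies $y(z)<x+\lambda$, and these curves and their windows are determined by the plan up to $x+\lambda$. For $\lambda=\infty$ it attains the bound (\ref{eqLow}). We have proved

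\begin{theorem}\label{ThOpt}
In the model (\ref{eqDyn}), with constant weight and specific fuel consumption and with upward speed jumps admitted, the least fuel on any flight plan and the fuel of the window rule are
$$
\Fo=\int_Z\ \min_{[0,y(z)]}P(z,\cdot)\,dz,\qquad
F_\lambda=\int_Z\ \min_{I_\lambda(z)}P(z,\cdot)\,dz .
$$
\end{theorem}

This shows what becomes of $V_\gamma$. A coasting curve may meet $V_\gamma$ many times, and these meetings are the candidates for an interior minimum of its price. The optimal flight crosses the curve only at the best candidate or at an end of the interval, and which one is best depends on the path ahead.

\section{Speed Rules with Preview}\label{SecPreview}

For the rest of the paper, the air is uniform, the floor $\Rm$ is constant, and drag is calculated from the usual small-angle equation $L=W$. A plan is then a measurable {\em slope} $s(x)=\sin\gamma(x)$ with values in an interval $[s_-,s_+]\subset(-1,1)$, where $s_+\ge0$. We have
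$$
\begin{array}{ll}
t=d(R)+s,\qquad & d(R):=C_{D_0}R+K/R,\\[1mm]
N=m(R)-s, & m(R):=C_{D_0}R-3K/R .
\end{array}
$$
The function $d$ is strictly convex with its minimum at $\RLD=\sqrt{K/C_{D_0}}$. Schaback's speed for the steepest climb belongs to the root $R_+\ge\sqrt3\,\RLD$ of $m(R_+)=s_+$. The fuel per distance of a steady climb at that slope,
$$
f(R):=\frac{d(R)+s_+}{\sqrt R},
$$
decreases strictly up to its minimum at $R_+$. We assume $\Rm<R_+$ and let all flights start at $z_0=R_+$. Three consequences of (\ref{eqrz}) and (\ref{eqPrice}) will be used repeatedly.
\begin{itemize}
\item[(P1)] The price of a curve is nonincreasing where $r\ge R_+$, and strictly decreasing where $r>R_+$.
\item[(P2)] On a constant slope $s\geq 0$, $r_z$ is proportional to $d(r)+s$, and $P$ is proportional to $(d(r)+s)/\sqrt r$.
\item[(P3)] On the slope $-d(R)$, a curve with value $R$ stays at $R$, and both $r_z$ and $P$ have the logarithmic derivative $-d'(R)$.
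\end{itemize}

A rule has {\em ratio} $\Gamma\ge1$ if there is a constant $b$ such that its expected fuel is at most $\Gamma\Fo+b$ on all plans of all lengths. Let $\Gamma(\lambda)$ be the infimum of the ratios of all randomized rules with preview $\lambda$, or $\infty$ if there is no ratio.

We first bound $\Gamma(\lambda)$ from above for $\Rm\ge\RLD$. By Theorem \ref{ThOpt}, this can be done curve by curve. Fix $z\in Z$, write $y=y(z)$ and $x_*=\xi_\infty(z)$, and define on $[x_*,y]$
$$
v(x)=\ln\frac{P(z,x)}{P(z,x_*)},\qquad w=\Phi(r)-v,\qquad\text{where}\quad
\Phi(R)=\ln\frac{f(\min(R,R_+))}{f(R_+)}\ge0 .
$$
The function $\Phi$ is continuously differentiable. Where $r\ge R_+$, we have $w'=-v'\ge0$ by (P1). Where $r<R_+$,
\begin{equation}\label{eqw}
w'=-t\Bigl(\frac{d'(r)}{d(r)+s_+}-\frac1{2r}\Bigr)+d'(r)-\frac t{2r}
=d'(r)\Bigl(1-\frac t{d(r)+s_+}\Bigr)\ge0 .
\end{equation}
As $w(x_*)\ge0$, it follows that $v\le\Phi(r)$ on $[x_*,y]$. At the deadline this reads $v(y)\le\Phi(\Rm)$, and so
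\begin{equation}\label{eqUp0}
F_0\le\frac{f(\Rm)}{f(R_+)}\,\Fo .
\end{equation}
For $\lambda=0$, the function (\ref{eqZeta}) is the running maximum of $z_0$ and the label of the point $(x,\Rm)$. This rule coasts whenever it can and otherwise holds the floor, with $T/W\le d(\Rm)+s_+$.

Now let $\Rm>\RLD$, so that $d'(\Rm)>0$. The function
\begin{equation}\label{eqLambda}
\Lambda(R)=\int_{\Rm}^R\frac{d\bar R}{d(\bar R)+s_+}+\frac1{d'(\Rm)}\ln\frac{f(\Rm)}{f(R)}
\end{equation}
increases strictly on $[\Rm,R_+]$, starting from zero. Define $R_\lambda$ in this interval by
\begin{equation}\label{eqRl}
\Lambda(R_\lambda)=\min(\lambda,\Lambda(R_+)).
\end{equation}
We claim that the window contains a point with $v\le\Phi(R_\lambda)$. This is clear if $x_*\ge y-\lambda$. Otherwise, suppose that $v>\Phi(R_\lambda)$ on all of $[y-\lambda,y]$. Since $v\le\Phi(r)$, we have $r<R_\lambda$ there, and (\ref{eqw}) gives
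$$
1=\frac{-r_x}{d(r)+s_+}+\frac{w'}{d'(r)}\le\frac{-r_x}{d(r)+s_+}+\frac{w'}{d'(\Rm)} .
$$
Integrate over the window, using $w(y-\lambda)\ge0$ and $w(y)<\Phi(\Rm)-\Phi(R_\lambda)$. The result is $\lambda<\Lambda(R_\lambda)$, which contradicts (\ref{eqRl}). Hence
\begin{equation}\label{eqUp}
F_\lambda\le\frac{f(R_\lambda)}{f(R_+)}\,\Fo .
\end{equation}

\section{Unfavorable Flight Plans}\label{SecLower}

In this section and the next, we assume that the steepest descent accelerates a coasting aircraft everywhere between $\Rm$ and $R_+$, that is,
\begin{equation}\label{eqSteep}
s_-<-\max\bigl(d(\Rm),d(R_+)\bigr).
\end{equation}
Constants $c_1,c_2,\ldots$ are positive and depend only on $C_{D_0},K,\Rm$, and $s_\pm$.

The idea is to offer speed cheaply, and to reveal whether it is needed only after it has become expensive. On a piece of a plan, we label the curves by their value $u$ at the start of the piece, and write $\hat r(u,x)$ and $p(u,x)$ for curves and prices, with $x$ measured from there. By the chain rule, $P\,dz=p\,du$. Put $p_0=R_+^{-1/2}$.

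A {\em test} for $\Gamma>1$ is a piece of length $Y\ge\lambda$ on which the curve $u=R_+$ stays in $[\Rm,R_+]$, ends at $\Rm$, and satisfies
\begin{equation}\label{eqTest}
p(R_+,\cdot)\ge p_0\ \text{ on }[0,Y],\qquad
p(R_+,\cdot)\ge\Gamma p_0\ \text{ on }[Y-\lambda,Y].
\end{equation}
Given a test, let $M\ge1$ be a bound for $\hat r_u(R_+,\cdot)$, let $0<\beta<1$, and put
\begin{equation}\label{eqEta}
\eta=\frac{c_1\beta}{M(1+Y)}
\end{equation}
with a small constant $c_1$. Since $d'$ increases, (\ref{eqrz}) gives $\hat r_u\le M$ for all $u\ge R_+$. The curves with $R_+\le u\le R_++\eta$ therefore stay within $M\eta$ of the curve $R_+$.

A {\em bump} is a climb at slope $s_+$, appended to the test, that ends when the curve $R_++\eta$ reaches the floor. Its length $\delta$ is at most $M\eta/d(\RLD)$, and the curves with $R_+\le u<R_++\eta$ have their deadlines on it. The right-hand side of (\ref{eqPrice}) is bounded and Lipschitz in $r\ge\Rm$, uniformly in $s$. Up to these deadlines, $\ln p(u,x)$ thus differs from $\ln p(R_+,\min(x,Y))$ by at most $c_2M\eta(1+Y)$. Taking $c_1\le1/c_2$, we get
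\begin{equation}\label{eqNear}
p(u,x)\ge(1-\beta)\,p(R_+,\min(x,Y)).
\end{equation}

A {\em block} consists of
\begin{enumerate}
\item the test,
\item a bump, which is present with probability $1/\Gamma$,
\item a descent at slope $s_-$ whose length $c_3$ takes a curve from $\Rm$ to $R_+$,
\item a descent at slope $-d(R_+)$ that fills the block up to the total length
\begin{equation}\label{eqB}
B=\bar Y+\frac1{d'(R_+)}\ln\frac{\eta+\bar Y}{\beta\eta},\qquad \bar Y:=Y+\delta+c_3 .
\end{equation}
\end{enumerate}
We join $n$ blocks with independent bumps. At the start of each block, the lowest curve $z\ge z_0$ that has not yet dropped below the floor has the value $R_+$. Indeed, the lowest such curve after part 2 is $u=R_++\eta$ if there is a bump and $u=R_+$ if there is none. In both cases it is then at $\Rm$, part 3 takes it to $R_+$, and part 4 keeps it there. So the needed curves are exactly those with $R_+\le u<R_++\eta$ in a block with a bump. Their price at the start of that block is at most $p_0$, and Theorem \ref{ThOpt} gives
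\begin{equation}\label{eqEopt}
\E\Fo\le n\eta p_0/\Gamma .
\end{equation}

Part 4 separates the blocks from each other. On it, $(r-R_+)_x\le-d'(R_+)(r-R_+)$ by convexity. A curve that ends a block at $R_++\beta\eta$ or higher was therefore at $R_++\eta+\bar Y$ or higher when part 4 began. Since $r_x\le1$, it was at $R_++\eta$ or higher during parts 1 to 3. Let $Z_k$ be the set of curves with
$$
R_++\beta\eta\le u<R_++\eta
$$
at the start $x_k$ of block $k$. Backward induction shows that the sets $Z_k$ are disjoint and that the curves in $Z_k$ satisfy $r\ge R_+$ on $[0,x_k]$. By (P1), they were never cheaper before $x_k$ than at $x_k$.

Now take any rule with preview $\lambda$, and fix its random choice and the first $k-1$ blocks. This determines $Z_k$ and the flight up to $x_k+Y-\lambda$. If a curve in $Z_k$ has been crossed by then, its price was at least $(1-\beta)p_0$, by (\ref{eqTest}) and (\ref{eqNear}). If not, then with probability $1/\Gamma$ it has to be crossed between that point and its deadline, at a price of at least $(1-\beta)\Gamma p_0$. The expected price is at least $(1-\beta)p_0$ either way. Integrating over $u$ and summing over $k$, we obtain
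\begin{equation}\label{eqErule}
\E F\ge n(1-\beta)^2\eta p_0 .
\end{equation}
Compare this with (\ref{eqEopt}), and let $n\to\infty$ and then $\beta\to0$. It follows that {\em a test for $\Gamma$ implies $\Gamma(\lambda)\ge\Gamma$.} The repetition only serves to defeat the additive constant $b$. For $b=0$, one block suffices.

Suitable tests have just two slopes. Climb at $s_+$ until the curve $R_+$ has reached $\Rm$, and then descend at the slope $-d(\Rm)$ over a length $\mu$. By (P2), the price rises as $p_0f(r)/f(R_+)$ on the climb. By (P3), it then changes at the logarithmic rate $-d'(\Rm)$.

If $\Rm<\RLD$, the price grows exponentially on the descent, and a large $\mu$ gives a test for any $\Gamma$. If $\Rm=\RLD$, it stays constant, and $\mu=\lambda$ gives a test for $f(\RLD)/f(R_+)$. If $\Rm>\RLD$ and $\lambda<\Lambda(R_+)$, choose
$$
\mu=\frac{1}{d'(\Rm)}\ln\frac{f(\Rm)}{f(R_\lambda)} .
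$$
Then the price falls back to $p_0f(R_\lambda)/f(R_+)$. By (\ref{eqLambda}), the final stretch of length $\lambda$ begins where the climb passes $R_\lambda$, and so we have a test for $f(R_\lambda)/f(R_+)$. Together with (\ref{eqUp0}) and (\ref{eqUp}), this proves

\begin{theorem}\label{ThRatio}
In the uniform-air model of Section \ref{SecPreview}, with $\Rm<R_+$ and slopes satisfying (\ref{eqSteep}), the best ratio of randomized speed rules with a finite preview $\lambda\geq 0$ is
$$
\Gamma(\lambda)=
\begin{cases}
\infty&\text{if }\Rm<\RLD,\\
f(\RLD)/f(R_+)&\text{if }\Rm=\RLD,\\
f(R_\lambda)/f(R_+)&\text{if }\Rm>\RLD,
\end{cases}
$$
with $R_\lambda$ from (\ref{eqRl}). In the second case it is attained without preview, by coasting and holding the floor. In the third case it is attained by the window rule, and a rule that is optimal on every plan exists if and only if $\lambda\ge\Lambda(R_+)$.
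\end{theorem}

The stall limit $R\approx0.8$ quoted in \cite{schaback} belongs to the first case, since the business jet has $\RLD=1.74$. In the second case, $s_+=0$ gives the ratio $3^{3/4}/2\approx1.14$ for every parabolic polar. For the business jet with $s_+=0.1$ and $s_-<-0.151$, we have $R_+=5.75$ and the ratio 1.33. If its minimal speed is raised to $1.1\,V_{L/D}$, the ratio is 1.22 without preview and reaches 1 at $\Lambda(R_+)\approx43$. For $\ell=300$\,m, this is 13\,km.

Schaback's speed itself has no finite ratio, even for $\Rm\ge\RLD$. Let climbs at $s_+$ and descents at $s_-$ alternate so that the curve $z_0$ swings between $R_+$ and $\Rm$. Then $\Fo=0$. Let $\Theta$ map the value of a curve at the end of one climb to its value at the end of the next. We have $\Theta(\Rm)=\Rm$, and (\ref{eqrz}) gives $\Theta'<1$, so $\Theta(u)<u$ for $u>\Rm$. A flight that is never slower than $V_\gamma$ ends every climb with $R\ge R_+$. It must therefore cross the curves that end one climb with $R_+<u<\Theta^{-1}(R_+)$ before the next climb is over. These families are disjoint. Their curves have stayed above $R_+$ up to the end of the former climb, and by (P1) they were never cheaper before. Each period thus costs at least a fixed positive amount of fuel.

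Finally, the lower bounds do not rely on large thrust. Impose $T/W\le\theta$ with $\theta\ge d(\Rm)+s_+$, so that every plan can still be flown. The bound (\ref{eqErule}) is unaffected. In each block with a bump, a flight that knows the plan can raise $u$ linearly from $R_+$ to $R_++\eta$ over the initial length $M\eta/\theta\le c_1\beta/\theta$. This needs $T/W=\hat r_uu'\le\theta$. The length of a test is bounded below by a positive constant. So if $c_1$ is small enough, now also depending on $\theta$, this happens within the test and at prices of at most $e^\beta p_0$. Then (\ref{eqEopt}) holds up to the factor $e^\beta$, and all lower bounds persist. The rule without preview obeys the thrust limit. Hence the first two cases of Theorem \ref{ThRatio}, and the value $\Gamma(0)$ in the third, remain exact under it.

\section{Excess Fuel per Distance}\label{SecExcess}

We now turn to the absolute loss
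$$
\Delta(\lambda)=\inf_{\text{rules}}\ \sup_{\text{plans}}\ \frac{\E F-\Fo}X ,
$$
where the infimum runs over randomized rules with preview $\lambda$. Let $\Rm\le\RLD$ and $\lambda\ge1$.

For a lower bound we use a test with three parts. Climb at $s_+$ until the curve $R_+$ has reached $\RLD$, descend at the best glide slope $-d(\RLD)$ over the length $\lambda$, and climb at $s_+$ until the curve has reached $\Rm$. By (P2) and (P3), this is a test for $\Gamma=f(\RLD)/f(R_+)$, and $\hat r_u=(d(\hat r)+s_+)/(d(R_+)+s_+)$ along the whole curve. So $M$ and $Y-\lambda$ do not depend on $\lambda$. Fix $\beta$ with $(1-\beta)^2>1/\Gamma$. Then (\ref{eqEta}) and (\ref{eqB}) give $\eta\ge c_4/\lambda$ and $B\le c_5\lambda$. By (\ref{eqEopt}) and (\ref{eqErule}), for each rule and each $n$ there is a plan of length $nB$ with
\begin{equation}\label{eqDlow}
\frac{\E F-\Fo}{nB}\ge\frac{\eta p_0}B\Bigl((1-\beta)^2-\frac1\Gamma\Bigr)\ge\frac{c_6}{\lambda^2}.
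\end{equation}

The window rule matches this. It overpays only for curves with $\xi_\infty(z)<y(z)-\lambda$. Each of them lies in one of the sets
$$
G_j=\bigl\{z\in Z:\ j\lambda/2\le y(z)<(j+1)\lambda/2,\ \ \xi_\infty(z)\le(j-1)\lambda/2\bigr\}
$$
with $1\le j\le2X/\lambda$. These sets are intervals, because $y$ and $\xi_\infty$ are monotone. Fix one of positive length. The interval $J=[(j-1)\lambda/2,\,j\lambda/2]$ is contained in the windows of all its curves. By (P1), every needed curve has $r\le R_+$ at $\xi_\infty(z)$. Afterwards it cannot exceed $R_{\max}:=\max(R_+,1/C_{D_0})$, since $r_x<0$ for $r\ge1/C_{D_0}$. On $G_j\times J$ we thus have
$$
\Rm\le r\le R_{\max},\qquad d''(r)\ge\kappa:=2K/R_{\max}^3 .
$$

Introduce a new label $\nu\in(0,\Pi)$ on $G_j$ by $d\nu=\min_Jr_z(z,\cdot)\,dz$. The window rule pays at most $\Pi/\sqrt{\Rm}$ for all of $G_j$. We have to show that $\Pi$ is small, i.e.\ that a wide bundle of coasting curves cannot stay spread out over a long distance. The continuous function $\omega=\ln r_\nu$ satisfies
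$$
\omega\ge0,\qquad \omega_x=-d'(r),\qquad (\omega_x)_\nu=-d''(r)e^\omega\le-\kappa(1+\omega^2).
$$
Measure $x$ from the left end of $J$, and put
$$
\varphi=\sin\frac{\pi\nu}\Pi\,\sin\frac{2\pi x}\lambda,\qquad
\psi=\cos\frac{\pi\nu}\Pi\,\cos\frac{2\pi x}\lambda,\qquad
\alpha=\frac{4\pi^2}{\Pi\lambda}.
$$
Then $(\varphi^2)_{\nu x}=2\alpha\varphi\psi$. We integrate by parts over the rectangle, first in $\nu$ and then in $x$. There are no boundary terms, and we get
$$
\kappa\iint\varphi^2(1+\omega^2)\le-\iint\varphi^2(\omega_x)_\nu
=-2\alpha\iint\varphi\psi\omega
\le\kappa\iint\varphi^2\omega^2+\frac{\alpha^2}\kappa\iint\psi^2 .
$$
Since $\varphi^2$ and $\psi^2$ have the same integral, $\kappa\le\alpha$ follows. This means $\Pi\le4\pi^2/(\kappa\lambda)$, and summation over $j$ gives
$$
F_\lambda-\Fo\le\frac{8\pi^2}{\kappa\sqrt{\Rm}}\,\frac X{\lambda^2}.
$$
With (\ref{eqDlow}), we arrive at

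\begin{theorem}\label{ThExcess}
Under the assumptions of Theorem \ref{ThRatio}, let $\Rm\le\RLD$. Then
$$
c_6\lambda^{-2}\le\Delta(\lambda)\le c_7\lambda^{-2}\qquad\text{for all }\lambda\ge1 .
$$
The window rule achieves the upper bound, and the lower bound occurs on arbitrarily long plans.
\end{theorem}

The slow decay comes from induced drag. At $V_{L/D}$, drag does not increase with speed to first order, and so a speed surplus of order $1/\lambda$ survives a glide of length $\lambda$.

\section{Flight Level Changes}\label{SecATC}

Flights under ATC alternate between level segments and level changes \cite[Section 7]{schaback}. To see that preview matters even without glides, we drop (\ref{eqSteep}) and admit the slopes $0\le s\le s_+$, with $s_+>0$. Level flight burns $f_0(R)=d(R)/\sqrt R$ per distance, which is least at $R_0=\sqrt3\,\RLD$. We assume $\Rm<R_0$, so that the floor may be the stall limit.

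The quotient $f/f_0=1+s_+/d$ decreases strictly on $[R_0,R_+]$. It is larger than $f(R_+)/f_0(R_0)$ at the left end and smaller at the right end. Hence there is a unique $R_1\in(R_0,R_+)$ with
\begin{equation}\label{eqR1}
\frac{f(R_1)}{f(R_+)}=\frac{f_0(R_1)}{f_0(R_0)} .
\end{equation}
This is the speed that has the same relative loss in level flight as in the steepest climb. Define
\begin{equation}\label{eqATC}
\lambda_1=\int_{R_0}^{R_+}q^*(R)\,dR,\qquad
q^*(R)=\begin{cases}1/d(R),&R<R_1,\\ 1/(d(R)+s_+),&R\ge R_1 .\end{cases}
\end{equation}

\begin{lemma}\label{LemExc}
If $x_1<x_2\le y(z)$ and $P(z,\cdot)\ge P(z,x_1)=P(z,x_2)$ on $[x_1,x_2]$, then $x_2-x_1\le\lambda_1$.
\end{lemma}

\begin{proof}
All curves now decrease with $r_x\le-d(\RLD)$. The price falls strictly above $R_+$ and rises strictly below $R_0$. So $r_i=r(z,x_i)$ satisfy $R_0\le r_2<r_1\le R_+$. Take $R=r$ as the variable, and let $q=1/t$, which lies between $1/(d+s_+)$ and $1/d$. By (\ref{eqPrice}) and (\ref{eqR1}), respectively,
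$$
\int_{r_2}^{r_1}\Bigl(\frac1{2R}-d'q\Bigr)dR=0,\qquad
\int_{R_0}^{R_+}\Bigl(\frac1{2R}-d'q^*\Bigr)dR=0 .
$$
With $k=1/d'(R_1)$, consider
$$
H(q,R)=q+k\Bigl(\frac1{2R}-d'q\Bigr)=q\,(1-kd')+\frac k{2R}.
$$
The second form shows that $H(q,R)\le H(q^*,R)$, and that $H(q^*,R)>0$ below $R_1$. On $[R_1,R_+]$, the first form gives $H(q^*,R)=q^*-kf'/f>0$. Therefore
\[
x_2-x_1=\int_{r_2}^{r_1}H(q,R)\,dR\le\int_{R_0}^{R_+}H(q^*,R)\,dR=\lambda_1 .\qedhere
\]
\end{proof}

To get a rule with preview $\lambda_1$, continue the plan beyond $X$ by endless level flight. Then every curve $z\ge z_0$ has a deadline. Cross it at the last minimizer $\xi(z)$ of its price on $[0,y(z)]$. As before, $\xi$ is nondecreasing. By (P1), a curve that has been crossed is at most at $R_+$ from then on, so (\ref{eqZeta}) is finite and defines a flight on $[0,X]$.

We have $\xi(z)<x$ if and only if either $y(z)<x$, or $y(z)\ge x$ and
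$$
P(z,\bar x)>\min_{[0,x]}P(z,\cdot)\qquad\text{for all }\bar x\in[x,y(z)].
$$
It suffices to check this for $\bar x\le x+\lambda_1$. Indeed, a first violation beyond that point, together with a minimizer in $[0,x]$, would contradict Lemma \ref{LemExc}. So the rule has preview $\lambda_1$. It pays the least price for every curve that is needed in the original plan. The other curves it crosses have $\Rm\le r(z,X)\le R_+$ and cost at most $P(z,X)$, which adds up to less than $2\sqrt{R_+}$.

Now let $\lambda<\lambda_1$. Climb at $s_+$ until the curve $u=R_+$ has reached a value $R_2\in(R_1,R_+)$, and continue level. By (P2), its price rises on the climb and then falls until $r=R_0$. There it equals
$$
p_0\,\frac{f(R_2)}{f(R_+)}\,\frac{f_0(R_0)}{f_0(R_2)}<p_0 .
$$
It thus returns to $p_0$ at an earlier point $x_2$, and $x_2\to\lambda_1$ as $R_2\to R_1$. Fix $R_2$ and a point $Y$ on the level part with $\lambda<Y<x_2$. A block of type I stays level after $Y$, and a block of type II climbs at $s_+$ after $Y$. Both get the same length, so large that all curves with $u\le R_++1$ drop below the floor.

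Let $e(u)$ be the minimum of $p(u,\cdot)$ on $[0,Y]$, so that $e(R_+)=p_0$. There are $\varepsilon>0$ and $0<\eta\le1$ such that, for $R_+\le u\le R_++\eta$,
\begin{itemize}
\item in type I, the price is at most $e(u)-\varepsilon$ somewhere before the deadline,
\item in type II, it is at least $e(u)+\varepsilon$ from $Y-\lambda$ up to the deadline.
\end{itemize}
For $u=R_+$ this holds by construction, since in type II the price rises after $Y$. It extends to nearby $u$ because prices and deadlines are continuous in $u$, the latter by $r_x\le-d(\RLD)$.

Join $n$ blocks whose types are independent fair coin tosses. The families $R_+\le u\le R_++\eta$ of different blocks are disjoint and needed. By (P1), their curves were never cheaper before their block than at its start. A rule with preview $\lambda$ reaches $Y-\lambda$ without knowing the type. If it has crossed such a curve by then, it overpays by at least $\varepsilon$ in type I. Otherwise it does so in type II. No other curve contributes negatively to $F-\Fo$, and so the expected excess is at least $n\eta\varepsilon/2$. This proves

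\begin{theorem}\label{ThATC}
In the uniform-air model of Section \ref{SecPreview}, let the slopes range over $[0,s_+]$ with $s_+>0$, and let $\Rm<R_0$. With the preview $\lambda_1$ of (\ref{eqATC}), there is a rule with $F\le\Fo+2\sqrt{R_+}$ on all plans. For every $\lambda<\lambda_1$ there is $c>0$ such that each randomized rule with preview $\lambda$ has $\E F\ge\Fo+cX$ on some arbitrarily long plans.
\end{theorem}

For the business jet and $s_+=0.1$, we get $R_0=3.02$, $R_1=3.97$, and $\lambda_1\approx16.8$. For $\ell=300$\,m, changes of slope have to be known about 5\,km in advance.

\section{Conclusion}\label{SecConc}

For a jet of constant weight and specific fuel consumption with arbitrary nonnegative thrust, the best speed along a given flight plan stays simple when inertia is included: each needed coasting curve is crossed where this is cheapest. But it is no longer an instantaneous speed. For uniform air and small-angle lift, Theorems \ref{ThRatio} to \ref{ThATC} determine what any rule must lose by not seeing far enough, each for its stated range of slopes and minimal speeds. These are worst-case statements, and they do not predict the loss on a typical flight. The best constant in Theorem \ref{ThExcess} is not determined here. Neither are the exact ratios for variable density or weight, for positive idle thrust, or for the third case of Theorem \ref{ThRatio} with positive preview under a thrust limit.

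\end{document}
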